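# Solvency in the Consumption and Portfolio Optimization Problem with Time Delay and Its Asymptotic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the explicitly solvable consumption and portfolio problem with pointwise and distributed time delays of Chang, Pang and Yang, in the recursive formulation of Shi and Zhang (power utility with linear discounting). Its solution keeps a combination $X+\theta X_1$ of the wealth and its moving average positive. We ask whether the wealth $X$ itself stays nonnegative, and what it costs to require this. The initial path is assumed positive, and so is the sum of the interest rate and the averaging parameter. For every $\theta>0$ the explicit solution becomes insolvent with positive probability, and this probability tends to one as the horizon grows. We then fix the horizon and let $\theta\downarrow0$. If the horizon exceeds the delay and the unconstrained propensity to consume at $\theta=0$ is strictly increasing in time, the cost of solvency is asymptotically $1/e$ times the gain from risky investment that the unconstrained investor collects while insolvent. In this case we also find explicit equivalents for the cost and for the ruin probability. If the horizon is shorter than the delay, the factor is $1$. In both cases we construct solvent strategies that attain the cost asymptotically.

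## 1. Introduction

A control problem for a stochastic differential delayed equation (SDDE) has a path as its state, and few such problems can be solved in closed form. The best known exceptions involve one pointwise delay and one exponentially weighted average. Elsanosi et al. [10] solved harvesting problems of this type. Larssen and Risebro [15] gave conditions for the Hamilton-Jacobi-Bellman (HJB) equation to be finite dimensional, and Bauer and Rieder [2] removed the delay by a change of state variable. Chang et al. [5] treated a Merton problem with bounded memory. Shi and Zhang [18] extended the reduction to recursive utility and solved that problem by dynamic programming and by the maximum principle. Meng and Shi [16] later related the two methods without assuming smoothness.

The reduction gives no direct information about the sign of the original state, which in the portfolio problem is the investor's wealth. This sign is the subject of the present paper.

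Let $W$ be a one-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and let $T,\delta>0$. A strategy consists of progressively measurable processes $U$ (the amount in the risky asset) and $C\ge0$ (the consumption rate), with $\int_0^T(U^2+C)dt<\infty$ a.s. The wealth satisfies

$$
\begin{cases}
dX(t)=\big[rX(t)+(\mu_0-r)U(t)-C(t)+\mu_1X_1(t)+\mu_2X_2(t)\big]dt+\sigma U(t)dW(t),\\
X(t)=\varphi(t),\quad t\in[-\delta,0],
\end{cases}\tag{1}
$$

where $X_1(t)=\int_{-\delta}^0e^{\lambda u}X(t+u)du$ and $X_2(t)=X(t-\delta)$. We impose the solvability relations of [18],

$$\mu_2=\theta e^{-\lambda\delta},\qquad \mu_1=\theta(\lambda+r+\theta),\qquad\theta>0,\tag{2}$$

so that $\theta$ measures the strength of the memory. Put $\xi=X+\theta X_1$. The utility is the initial value of the backward equation with generator $-\beta y+C^\gamma/\gamma$ and terminal value $\xi(T)^\gamma/\gamma$, namely

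$$Y(0)=\frac1\gamma\,\mathbb E\Big[\int_0^Te^{-\beta t}C(t)^\gamma dt+e^{-\beta T}\xi(T)^\gamma\Big].\tag{3}$$

We take (3) as the definition and allow the value $-\infty$. A strategy is *admissible* if $\xi\ge0$ on $[0,T]$ a.s., and *solvent* if $X\ge0$ on $[0,T]$ a.s. Solvent strategies are admissible.

**Problem (FP).** The *free problem* is to find the supremum $V^{\rm free}$ of $Y(0)$ over admissible strategies.

**Problem (SP).** The *solvent problem* is to find the supremum $V^{\rm sol}$ of $Y(0)$ over solvent strategies.

Set

$$\rho=r+\theta,\quad\kappa=\frac{\mu_0-r}{\sigma},\quad v=\frac{\kappa}{1-\gamma},\quad\nu=\frac{\beta-\gamma\rho-\gamma\kappa v/2}{1-\gamma},\quad a(t)=1+(1-\nu)\int_0^{T-t}e^{-\nu u}du .$$

Since $dX_1=(X-\lambda X_1-e^{-\lambda\delta}X_2)dt$, the relations (2) give

$$d\xi=(\rho\xi-C)dt+\sigma U(dW+\kappa\,dt).\tag{4}$$

Thus **Problem (FP)** is Merton's problem for $\xi$. Its value function is $V(t,\xi)=a(t)^{1-\gamma}\xi^\gamma/\gamma$, and its optimal strategy is the one in [5, 18]:

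$$\sigma U^*=v\xi^*,\qquad C^*=\xi^*/a.\tag{5}$$

We compare the *cost of solvency* $\mathcal C=V^{\rm free}-V^{\rm sol}$ with

$$\mathcal G=\frac{\kappa^2}{2(1-\gamma)}\,\mathbb E\int_0^Te^{-\beta t}a(t)^{1-\gamma}\xi^*(t)^\gamma\,1_{\{X^*(t)<0\}}dt.\tag{6}$$

This is the portfolio term $\max_U\{(\mu_0-r)UV_\xi+\frac12\sigma^2U^2V_{\xi\xi}\}$ of the HJB equation, discounted and accumulated over the times at which the free investor is insolvent.

Our first result is that the two problems differ. Under the standing assumption (H1) below, $X^*$ becomes negative with positive probability and $\mathcal C>0$ (Theorem 2.4). The main result, Theorem 4.1, says that as $\theta\downarrow0$,

$$\frac{\mathcal C}{\mathcal G}\longrightarrow\begin{cases}1/e,&\text{if }T>\delta\text{ and }\nu|_{\theta=0}<1,\\ 1,&\text{if }T<\delta.\end{cases}$$

Within each case, the limit does not depend on the market, the preferences or the initial path. In the first case we also obtain explicit equivalents, constants included, for $\mathcal C$ and for the ruin probability (Theorem 3.6).

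Wealth constraints without memory are well understood. He and Pagès [14] treated borrowing constraints with monotone multipliers, and El Karoui et al. [8] treated American guarantees. El Karoui and Meziou [9] and Carraro et al. [4] identified the best martingale above a given floor in terms of the martingales of Azéma and Yor [1]. We borrow the form of our multiplier and of our hedge from these papers. Cherny and Obłój [6] showed that a large class of floors leaves the long-run growth rate of utility unchanged. In our constraint $\xi\ge\theta X_1$, by contrast, the floor is a sliding average of the controlled wealth itself.

For models with delay, Federico [11] studied a state constraint through viscosity solutions in infinite dimension. Biffis et al. [3] obtained explicit solutions when borrowing against future income is allowed, which corresponds to **Problem (FP)**. On the probabilistic side, related fixed-time asymptotics for integrals of geometric Brownian motion are in Gulisashvili and Stein [13] and Gerhold [12]. The description of a rare crossing by a local Brownian motion with drift goes back to Pickands [17]. We know of no earlier estimate of the cost of solvency or of the ruin probability in the model (1).

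Section 2 contains a duality inequality and the insolvency theorem. Section 3 describes how ruin occurs when $\theta$ is small. Section 4 derives matching lower and upper bounds for $\mathcal C$, and Section 5 concludes.

## 2. Preliminaries and the Insolvency of the Explicit Solution

The following assumption holds throughout.

**(H1)** $\sigma>0$, $\mu_0>r$, $\lambda+r>0$, $\beta\ge0$, $\gamma<1$, $\gamma\ne0$, the relations (2) hold, and $\varphi$ is continuous and strictly positive.

We write $K,k$ for positive constants that may change from line to line. We use one classical identity in law.

**Lemma 2.1 (Dufresne [7]).** *Let $B$ be a standard Brownian motion and $\varsigma>0$. Then $\int_0^\infty e^{vB(u)-v^2\varsigma u/2}du$ has the law of $2/(v^2\mathbf g)$, where $\mathbf g$ is a gamma variable with shape $\varsigma$ and scale one. Its moment of order $n<\varsigma$ is $(2/v^2)^n\Gamma(\varsigma-n)/\Gamma(\varsigma)$.*

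For $j\in\{0,\gamma\}$, let $\mathbb P_j$ have density process $\exp(jvW(t)-j^2v^2t/2)$, so that $B_j(t)=W(t)-jvt$ is a $\mathbb P_j$-Brownian motion. Let $m$ be the probability measure on $[0,T]$ with density $e^{-\nu t}/a(0)$ on $[0,T)$ and an atom $e^{-\nu T}/a(0)$ at $T$. Put

$$w(t)=m([t,T])=e^{-\nu t}\frac{a(t)}{a(0)},\qquad D=a(0)^{1-\gamma}\xi(0)^\gamma,$$

$$h(c)=c-1-\frac{c^\gamma-1}{\gamma},\qquad h^*(g)=\sup_{c>0}\{g(c-1)-h(c)\}=\int_0^g\big[(1-s)^{-1/(1-\gamma)}-1\big]ds\quad(g<1).$$

Then $h\ge0$, $h''(c)=(1-\gamma)c^{\gamma-2}$, and $h^*(g)\sim g^2/(2(1-\gamma))$ as $g\to0$.

For an admissible strategy, define $N=\xi/\xi^*$, $c=C/C^*$ on $[0,T)$ and $c(T)=N(T)$. Its *loss* is $\ell=1/\gamma-Y(0)/D$.

**Lemma 2.2 (Duality Inequality).** *The following hold for every admissible strategy.*

*(i) We have $\mathbb E_\gamma\int c\,dm\le1$ and $\ell=\mathbb E_\gamma\int h(c)dm+1-\mathbb E_\gamma\int c\,dm$. In particular $V^{\rm free}=D/\gamma$, and $\mathcal C=D\inf\ell$, where the infimum is over solvent strategies.*

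*(ii) Let $G$ be adapted and right-continuous, with $G(0)=0$ and total variation at most $1/2$. If the process $\int_0^twN\,dG$ is bounded below by a constant, then*

$$\ell\ge\mathbb E_\gamma\Big[\int_0^Tw(N-1)\,dG-\int h^*(G)\,dm\Big].$$

*(iii) For $0<s<1$ we have $\mathbb P_\gamma(\max_{[0,T]}|N-1|\ge s)\le K\ell/(w(T)s^2)$, where $K$ depends only on $\gamma$.*

*Proof.* From (4), (5) and $a'=\nu a-1$ we obtain

$$e^{-\beta t}C^*(t)^\gamma=C^*(0)^\gamma e^{-\nu t}\exp\big(\gamma vW(t)-\gamma^2v^2t/2\big).\tag{7}$$

Since $C^*(T)=\xi^*(T)$, this gives $\ell=\mathbb E_\gamma\int\gamma^{-1}(1-c^\gamma)dm$. By Itô's formula,

$$dN=\frac{N-c}{a}dt+\Big(\frac{\sigma U}{\xi^*}-vN\Big)dB_\gamma.\tag{8}$$

As $w'=-w/a$, the process $M(t)=w(t)N(t)+\int_{[0,t)}c\,dm$ is a nonnegative $\mathbb P_\gamma$-local martingale. It has $M(0)=1$ and $M(T)=\int c\,dm$, which proves (i).

For (ii), integration by parts gives

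$$(1-G(t))w(t)N(t)+\int_{[0,t)}(1-G)c\,dm+\int_0^twN\,dG=1+\int_0^t(1-G_-)dM .$$

This local martingale is bounded below, so $\mathbb E_\gamma[\int(1-G)c\,dm+\int wN\,dG]\le1$. The definition of $h^*$ gives $\gamma^{-1}(1-c^\gamma)\ge(1-G)(1-c)-h^*(G)$. Integrate this inequality and use $\int G\,dm=\int w\,dG$.

For (iii), choose $K_0\ge1$ with $h^*(g)\le K_0g^2$ for $|g|\le1/2$. Let $G$ have a single jump, of size $(N-1)/(2K_0)$, at the first time when $|N-1|=s$. Then (ii) yields $\ell\ge w(T)s^2\,\mathbb P_\gamma(\max|N-1|\ge s)/(4K_0)$. ∎

An investor who has been solvent so far can always remain so.

**Lemma 2.3 (Safe Rule).** *Suppose that $X\ge0$ up to a stopping time $\tau$ and that $\xi(\tau)>0$. If $U=0$ and $C=(\lambda+\rho)\xi$ after $\tau$, then $X\ge0$ on $[0,T]$. Under this rule, and also under the feedback rule (5), the conditional utility collected after $\tau$ is at most $K\xi(\tau)^\gamma$ in absolute value. The constant is uniform for $\theta$ in bounded sets.*

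*Proof.* Substitution in (1) gives $dX=[-(\lambda+\theta)X+\mu_2X_2]dt$, which preserves nonnegativity. By (4), $\xi(t)=\xi(\tau)e^{-\lambda(t-\tau)}$. The bounds now follow from $\lambda+\rho\ge\lambda+r>0$ and from the formula for $V$. ∎

Define $S(t)=e^{\lambda t}\xi^*(t)$ for $t\ge0$, and $S(t)=e^{\lambda t}\varphi(t)$ for $t<0$. For $t\ge0$,

$$d\log S=b_j(t)dt+v\,dB_j,\qquad b_j(t)=\lambda+\rho+\big(\tfrac12-\gamma+j\big)v^2-\frac1{a(t)}.\tag{9}$$

Put $y=X/\xi^*$ on $[0,T]$, and $y=N=1$ at negative times. The identity $\xi=X+\theta X_1$ becomes

$$N(t)=y(t)+\frac{\theta}{S(t)}\int_{t-\delta}^tS(u)y(u)du,\qquad t\in[0,T].\tag{10}$$

**Theorem 2.4 (Insolvency).** *Under (H1), $\mathbb P(\min_{[0,T]}X^*<0)>0$ and $0<\mathcal C<\infty$. Moreover, there is $k>0$, independent of $T$ and $\varphi$, such that*

$$\mathbb P\big(X^*\ge0\text{ on }[0,T]\big)\le e^{-kT}\qquad\text{for all }T\ge\delta .$$

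*Proof.* Let $l=\min\{T/3,\delta/3,1/(8\theta)\}$. For $t\le T-3l$, let $E_t$ be the event that

$$S\le4S(t)\text{ on }[t,t+2l],\qquad S\ge3S(t)\text{ on }[t+l,t+2l],\qquad S(t+3l)<\theta lS(t).$$

Suppose that $E_t$ occurs and that $X^*\ge0$ on $[0,t+3l]$. Then (10) with $N=1$ gives $0\le y\le1$ and $\theta\int_{t-\delta}^tSy\le S(t)$. For $u\in[t+l,t+2l]$ it follows that

$$S(u)y(u)\ge3S(t)-S(t)-8\theta lS(t)\ge S(t).$$

Now (10) at time $t+3l$ gives $S(t+3l)\ge\theta lS(t)$, a contradiction. So $E_t$ forces insolvency.

The events $E_0,E_{3l},E_{6l},\dots$ are independent, and each contains a nonempty open set of increment paths. Since $0<1/a\le\max(1,\nu)$, the drift in (9) is bounded uniformly in $T$. By Girsanov's theorem, the probabilities of these events have a common positive lower bound, which is independent of $T$ when $T\ge\delta$. Both probability statements follow.

Lemma 2.3 with $\tau=0$ gives $\mathcal C<\infty$. If $\mathcal C=0$, Lemma 2.2(iii) provides solvent strategies with $\xi_n\to\xi^*$ uniformly, a.s. Gronwall's inequality applied to $\xi=X+\theta X_1$ gives $X_n\to X^*$ uniformly. Then $X^*\ge0$ a.s., which is false. ∎

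**Remark 1.** In [18], with a reference to [5, Lemma 2.2], the wealth is said to stay positive whenever $|U|$ and $C$ are bounded by multiples of $|X+\mu_2X_1|$. For $\lambda=0$ the strategy (5) satisfies such bounds. Hence the assertion, as stated in [18], fails.

## 3. Ruin under Weak Memory

From now on $\theta\downarrow0$, with $\mu_1,\mu_2$ given by (2) and the other data fixed. Constants do not depend on $\theta$. We consider two cases.

**(H2)** $T>\delta$, and $\nu<1$ at $\theta=0$.

**(H3)** $T<\delta$.

The condition $\nu<1$ says that the propensity to consume $1/a(t)$ is strictly increasing. With time measured in years, it asks that Merton's perpetual consumption rate be below 100% a year.

Fix $j\in\{0,\gamma\}$. In this section $\mathbb Q,\mathbb E,B,b$ stand for $\mathbb P_j,\mathbb E_j,B_j,b_j$. Let $L=\log(1/\theta)$ and $d=\min(T,\delta)$. Under (H2), let $p=p_j$ be the larger root of

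$$v^2\delta p-\log(2v^2p)=L+\int_{T-\delta}^Tb_j(u)du,\tag{11}$$

and define

$$\omega=1-\frac1{a(T-\delta)}>0,\qquad\mathcal P=\mathcal P_j=\frac{4^{\,b_j(T-\delta)/v^2}}{v\omega\sqrt{\pi\delta}}\;p_j^{-2}\exp\Big(p_j-\frac{v^2\delta p_j^2}{2}\Big).\tag{12}$$

Under (H3), let $p=L/(v^2T)$; the number $\mathcal P$ is then defined in Lemma 3.2. In both cases $L=v^2dp+O(\log p)$. We put

$$\epsilon=p^{-1/2},\quad\eta=p^{-1/4},\quad A=(\log p)^2,\quad\Lambda=\tfrac12v^2p^2,\quad t_0=T-\epsilon,\quad t_1=T-d+\epsilon.$$

The *old part* of the window $[t-\delta,t]$ is $[t-\delta,t-\delta+\epsilon]$ under (H2), where $t\ge\delta-\epsilon$. Under (H3) it is $[t-\delta,\epsilon]$, where $t\ge t_0$. It always ends by time $t_1<t_0$. The rest of the window is its *recent part*. Let $F(t)$ be the integral of $S$ over the old part, and set

$$R(t)=\frac\theta{S(t)}\int_{t-\delta}^tS(u)du,\qquad x_t=p\log\frac{\theta F(t)}{S(t)},\qquad\bar x_t=\max_{t_0\le u\le t}x_u .$$

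For $t<t_0$ we take $\bar x_t=-\infty$ and $\int_{t_0}^t=0$. We will see that insolvency at time $t$ is essentially the event $\{x_t>0\}$.

### 3.1. Estimates at a fixed time

Under (H2), put $I(t)=F(t)/S(t-\delta)$ and

$$\Delta(t)=\int_{t-\delta}^tb-\int_{T-\delta}^Tb,\qquad q(t)=\omega p\,\mathcal Pe^{-p\Delta(t)}.$$

Here $\Delta'(t)=1/a(t-\delta)-1/a(t)\le-k$ and $\Delta'(T)=-\omega$. Therefore

$$q(t)\le Kp\,\mathcal Pe^{-kp(T-t)},\qquad\int_{t_0}^Tq(t)dt\sim\mathcal P.\tag{13}$$

**Lemma 3.1.** *Assume (H1) and (H2).*

*(i) For $t\in[\delta,T]$ and $i\in\{0,\pm\sqrt p\}$ we have $\mathbb E[e^{x_t}(v^2pI(t)/2)^i]\le Kp\,q(t)$. For $t\in[\delta-\epsilon,\delta)$ we have $\mathbb Ee^{x_t}\le e^{-kp}\mathcal P$.*

*(ii) For $t\in[t_0,T]$, the density of $x_t$ is at most $Kq(t)e^{-x}$. It equals $(1+o(1))q(t)e^{-x}$, uniformly in $t$ and locally uniformly in $x$.*

*Proof.* Let $t\ge\delta$ and $n=p+O(1)$. Since $e^{x_t/p}=\theta I(t)S(t-\delta)/S(t)$, Girsanov's theorem gives

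$$\mathbb E\big[e^{nx_t/p}I(t)^i\big]=\theta^n\exp\Big(\frac{v^2\delta n^2}2-n\int_{t-\delta}^tb\Big)\,\mathbb EJ^{n+i},$$

where

$$J=\int_0^\epsilon\exp\Big(vB(u)-v^2nu+\int_{t-\delta}^{t-\delta+u}b\Big)du .$$

Let $J_\pm$ be the same integral over $[0,\infty)$, with $b$ replaced by the constants $b_\pm=b(t-\delta)\pm K\epsilon$. Then $J\le J_+$, and $J$ is at least the part of $J_-$ over $[0,\epsilon]$. By independence of increments, the remaining part of $J_-$ has $L^n$ norm $e^{-(v^2n/2-b_-)\epsilon}\|J_-\|_n$. Hence $\|J\|_n\ge(1-e^{-k\sqrt p})\|J_-\|_n$. Lemma 2.1 gives

$$\mathbb EJ_\pm^{n+i}=\Big(\frac2{v^2}\Big)^{n+i}\frac{\Gamma(n-i-2b_\pm/v^2)}{\Gamma(2n-2b_\pm/v^2)}.\tag{14}$$

Stirling's formula now yields $\mathbb EJ^n\sim\sqrt2\,4^{b(t-\delta)/v^2}\big(e/(2v^2n)\big)^n$. Thus, uniformly in $t$,

$$\mathbb Ee^{nx_t/p}\sim\sqrt2\,4^{b(t-\delta)/v^2}e^{\psi(n)-n\Delta(t)},\qquad\psi(n)=\frac{v^2\delta n^2}2-n\Big(L+\int_{T-\delta}^Tb+\log(2v^2n)-1\Big).\tag{15}$$

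By (11), $\psi'(p)=0$ and $\psi(p)=p-v^2\delta p^2/2$. This proves the bound for $i=0$. For $i=\pm\sqrt p$, use (14) and the estimate $\Gamma(p-i+s)/\Gamma(p+s)\le Kp^{-i}$, valid for bounded $s$.

For $t\in[\delta-\epsilon,\delta)$, extend (9) to $[-\epsilon,0]$ with an independent Brownian motion, and call the resulting process $S^\circ$. Formula (15) holds for $S^\circ$. By continuity of $\varphi$, we have $S(u)\le(1+o(1))\mathbb E[S^\circ(u)\,|\,\mathcal F_T]$ for $u\ge-\epsilon$. Jensen's inequality gives $\mathbb Ee^{x_t}\le\mathcal Pe^{o(p)-kp(T-\delta)}$, which completes (i).

For (ii), tilt $\mathbb Q$ by $e^{x_t}/\mathbb Ee^{x_t}$. Since $\Delta(t)=O(\epsilon)$ and $\psi''(n)\to v^2\delta$, (15) shows that the tilted moment generating function of $x_t/p$ tends to that of the centered normal law with variance $v^2\delta$.

The variable $x_t/p$ is the sum of $\log(S(t-\delta/2)/S(t))$ and an independent variable. After tilting, the two summands are still independent, and the first is still normal with variance $v^2\delta/2$. So the tilted density of $x_t/p$ is the convolution of a fixed normal density with weakly convergent laws. It is therefore bounded, and it converges locally uniformly to the normal density of variance $v^2\delta$. To obtain the density of $x_t$ under $\mathbb Q$, evaluate it at $x/p$ and multiply by $p^{-1}e^{-x}\mathbb Ee^{x_t}$. Comparison with (12) proves (ii). ∎

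Under (H3), let $\Omega_\epsilon$ be the event that $|\log(S/S(0))|\le p^{4/5}$ on $[0,\epsilon]$. Its complement has probability at most $Ke^{-kp^{21/10}}$.

**Lemma 3.2.** *Assume (H1) and (H3). Let $f_t$ be the density of $\mathbb Q(x_t\in\cdot\,,\Omega_\epsilon)$, and put $\mathcal P=f_T(0)/\Lambda$. For $t=T-s/\Lambda\in[t_0,T]$,*

$$f_t(x)\le\Lambda\mathcal P\,e^{-0.9s-x+0.1|x|},\qquad f_t(x)\sim\Lambda\mathcal P\,e^{-s-x}\ \text{ locally uniformly in }(s,x).$$

*Moreover, $\log\mathcal P\sim-v^2Tp^2/2$ and $\mathcal P\ge\exp(-v^2Tp^2/2-Kp)$.*

*Proof.* Since $F(t)\ge\int_{T-\delta}^0S\ge k$ and $F'(t)=-S(t-\delta)$, we have $|F'/F|\le K$. Given $\mathcal F_\epsilon$, the variable $x_t/p$ is normal, with variance $\Sigma_t=v^2(t-\epsilon)$ and mean

$$\mathfrak m_t=-L+\log\frac{F(t)}{S(\epsilon)}-\int_\epsilon^tb .$$

On $\Omega_\epsilon$ we have $\mathfrak m_t=-L+O(p^{4/5})$ and $|\mathfrak m_t'|\le K$. The conditional density of $x_t$ is

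$$\frac{e^{-\mathfrak m_t^2/(2\Sigma_t)}}{p\sqrt{2\pi\Sigma_t}}\cdot\exp\Big(\frac{\mathfrak m_tx}{p\Sigma_t}-\frac{x^2}{2p^2\Sigma_t}\Big).$$

Uniformly on $\Omega_\epsilon$, we have $\mathfrak m_t/(p\Sigma_t)\to-1$, and the first factor has logarithmic $t$-derivative $(1+o(1))\Lambda$. Averaging over $\Omega_\epsilon$ proves all the claims except the last. For the last, average only over the event that $|\log(S/S(0))|\le1$ on $[0,\epsilon]$, on which $\mathfrak m_T=-L+O(1)$. ∎

### 3.2. Estimates along the path

An event is *negligible* if its probability is $O(p^{-n}\mathcal P)$ for every $n$. In both cases $\mathcal P\ge\exp(-v^2dp^2/2-Kp)$. Consider the following conditions at a time $t\in[0,T]$.

- **(C1)** $|\log(S(t)/S(u))|\le p^{-2}$ for $(t-p^{-7})^+\le u\le t$.
- **(C2)** $\theta S(u)\le p^{-10}S(t)$ for $(t-d+\epsilon)^+\le u\le t$.
- **(C3)** $R(t)\le e^{-A/p}$ if $t\le t_0$, and $x_t\le A$ if $t\ge t_0$.
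- **(C4)** Under (H2): $|\log(v^2pI(t)/2)|\le\eta/3$ if $t\ge t_0$ and $x_t\ge-A$. Under (H3): $|\log(S(t)/S(0))|\le p^{4/5}$ if $t\le\epsilon$.

Let $\tau$ be the infimum of the times at which one of them fails, with $\tau=T$ if there is none. It is a stopping time. By (C2), the recent part of the window contributes at most $\delta p^{-10}$ to $R(t)$.

**Lemma 3.3.** *Assume (H1), and (H2) or (H3). The event that one of (C1)–(C4) fails somewhere on $[0,T]$ is negligible. Under (H2), we also have $\mathbb Q(\bar x_T\ge-1)\le Kp^8\mathcal P$, and on $[t_0,\tau)$*

$$dx_t=(-\Lambda+\zeta_t)dt-vp\,dB,\qquad|\zeta_t|\le Kp^6,\qquad|\zeta_t|\le\eta\Lambda\ \text{ if }x_t\ge-A.\tag{16}$$

*Proof.* By the reflection principle, (C1) fails with probability at most $e^{-kp^3}$. Take a grid of $O(p^7)$ points with mesh at most $p^{-7}$, containing the endpoints of the intervals used below. A union bound over pairs of grid points gives, for $0<l\le d$ and $s\ge K$,

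$$\mathbb Q\Big(\log\frac{S(u)}{S(t)}\ge s\text{ for some }0\le u\le t\le T\text{ with }t-u\le l\Big)\le Kp^{14}e^{-(s-K)^2/(2v^2l)}+e^{-kp^3}.\tag{17}$$

For $l=d-\epsilon$ and $s=L-10\log p$, the right side is at most $\mathcal Pe^{-kp^{3/2}}$. This handles (C2). Since $S\le KS(0)$ at negative times, (C2) also gives

$$R(t)\le Kp^{-10}\qquad\text{for }t\le d-\epsilon.\tag{18}$$

Under (C1), $S$ changes by a bounded factor over any interval of length $p^{-5}$, so $|F'/F|\le Kp^5$. Between neighboring grid points, $x$ therefore changes by $O(1/p)$. Under (H2) and for $t\ge\delta$, $\log I$ changes by $O(p^{-2})$. It remains to estimate probabilities at grid points.

Under (H3), condition (C4) defines $\Omega_\epsilon$. The first part of (C3) follows from (18), and the second from $\mathbb Q(x_t\ge A-1,\Omega_\epsilon)\le K\Lambda\mathcal Pe^{-0.9A}$.

Under (H2), Lemma 3.1(i), (13) and Markov's inequality give

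$$\begin{aligned}
&\mathbb Q(x_t\ge-A-2)\le Kp^2\mathcal Pe^{A-k\sqrt p},&&t\in[\delta-\epsilon,t_0],\\
&\mathbb Q(x_t\ge A-1)\le Kp^2\mathcal Pe^{-A},&&t\in[t_0,T],\\
&\mathbb Q\big(x_t\ge-A-1,\ |\log(v^2pI(t)/2)|\ge\eta/4\big)\le Kp^2\mathcal Pe^{A-p^{1/4}/4},&&t\in[t_0,T].
\end{aligned}$$

These bounds remain negligible after summation over the grid. Together with (18) and $R(t)\le e^{x_t/p}+\delta p^{-10}$, they handle (C3) and (C4). Summing the bound $\mathbb Q(x_t\ge-2)\le Kp\mathcal P$ gives the estimate for $\bar x_T$.

Finally, differentiating $x_t$ gives

$$\zeta_t=\Lambda\Big(1-\frac2{v^2pI(t)}\Big)+p\,\frac{S(t-\delta+\epsilon)}{F(t)}-pb(t).$$

This is $O(p^6)$ by (C1). If $x_t\ge-A$, the first term has absolute value at most $\eta\Lambda/2$ by (C4), and the other two are $O(p)$ by (C2). ∎

We next pass from $x$ to the wealth. Part (ii) of the following lemma says that a nearly optimal investor cannot lower the floor appreciably in advance of a fall in prices.

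**Lemma 3.4.** *Assume (H1), and (H2) or (H3).*

*(i) Outside a negligible event, $X^*>0$ on $[0,t_0]$, and for all $t\in[t_0,T]$,*

$$x_t\le-\eta\ \Rightarrow\ X^*(t)>0,\qquad x_t\ge\eta\ \Rightarrow\ X^*(t)<0 .$$

*(ii) Let $j=\gamma$. For every solvent strategy with $\ell\le p\mathcal P$, outside a negligible event,*

$$N(t)-1\ge\frac{x_t}p-\frac4{p^2}\qquad\text{whenever }t\in[t_0,T]\text{ and }0\le x_t\le A .$$

*The bound on the exceptional probability is uniform over these strategies.*

*Proof.* We first claim that

$$E\in\mathcal F_{t_1}\ \text{ and }\ \mathbb Q(E)\le\mathcal Pe^{o(p^2)}\quad\Longrightarrow\quad E\cap\{\bar x_T\ge-A\}\text{ is negligible}.\tag{19}$$

If $\bar x_T\ge-A$, then $\log(S(u)/S(t))\ge L-K$ for some $t\in[t_0,T]$ and $u\in[(t_1-2\epsilon)^+,t_1]$. So either $\log(S(u)/S(t_1))\ge L/2-K$ for such a $u$, or $\max_{t\ge t_1}\log(S(t_1)/S(t))\ge L/2$. The first event is negligible, by (17) with $l=2\epsilon$. The second is independent of $\mathcal F_{t_1}$ and has probability at most $e^{-kp^2}$. This proves (19).

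By (17) with $l=d$, the event $E'=\{\max_{[0,t_1]}R\ge p^{-2}\}$ satisfies the hypothesis of (19).

(i) Suppose that (C1)–(C4) hold on $[0,T]$, and use (10) with $N=1$. Since $R<1$ on $[0,t_0]$, the function $y$ has no first zero there, so $0<y\le1$ up to $t_0$. For $t\ge t_0$, the old part of the integral term in (10) lies in $[0,e^{x_t/p}]\subset[0,2]$. The recent part is at most $\delta p^{-10}\sup|y|$ in absolute value. Hence $\sup|y|\le2$ and $y(t)\ge1-e^{x_t/p}-2\delta p^{-10}$, which gives the first implication.

Off $E'$ we have $y\ge1-p^{-2}$ up to $t_1$, so $y(t)\le1-(1-p^{-2})e^{x_t/p}+2\delta p^{-10}$. With (19), this gives the second implication.

(ii) By Lemma 2.2(iii), we may apply (19) to $E=E'\cup\{\max_{[0,t_1]}|N-1|\ge p^{-2}\}$. Off $E$, solvency and (10) give $0\le y\le N\le2$ up to $t_1$, and then $y\ge N-2R\ge1-3p^{-2}$ there. Keeping only the old part of the window in (10), we get $N(t)\ge(1-3p^{-2})e^{x_t/p}$ on $[t_0,T]$. The claim follows. ∎

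### 3.3. The running maximum and the ruin probability

By (16), near zero $x$ behaves like a diffusion with generator $\Lambda\mathcal L$, where $\mathcal L=\partial_x^2-\partial_x$. This lets us pass from fixed times to the running maximum. Put $z_t=\max(\bar x_t,1)-x_t$.

**Lemma 3.5.** *Assume (H1) and (H2).*

*(i) Let $f$ be a fixed locally Lipschitz function that vanishes on $[-\infty,-1]$, with $0\le f'(s)\le K(2+s)$ for $s>-1$. Then*

$$\mathbb Ef(\bar x_\tau)=\Lambda\mathcal P\Big(\int_{-1}^\infty f'(s)e^{-s}ds+o(1)\Big).$$

*(ii) We have $\mathbb E\int_{t_0}^\tau e^{-2z_t}dt\sim\mathcal P/e$.*

*Proof.* Let $\Psi(x,\bar x)$, defined for $x\le\bar x$, vanish for $\bar x\le-1$ and satisfy $|\Psi_x|\le KA(e^x\wedge1)$ for $\bar x\le A$. Suppose that Itô's formula takes the form $d\Psi(x_t,\bar x_t)=\Psi_xdx_t+\Lambda\Psi_{xx}dt$. We claim that

$$\mathbb E\Psi(-\infty,\bar x_\tau)=\Lambda\,\mathbb E\int_{t_0}^\tau\mathcal L\Psi(x_t,\bar x_t)dt+o(\Lambda\mathcal P).\tag{20}$$

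On $\{\tau\ge t_0\}$ we have $x_{t_0}\le-A$, so the initial value of $\Psi$ is zero. The stochastic integral has a bounded integrand, so its mean is zero. Two errors remain.

Lemma 3.1(ii) gives $\mathbb E[e^{x_t}\wedge1;\,x_t\ge-A]\le KAq(t)$. By (13) and Lemma 3.3, the error from the drift satisfies

$$\mathbb E\int_{t_0}^\tau|\Psi_x\zeta_t|dt\le KA^2\eta\Lambda\mathcal P+KAe^{-A}p^6\,\mathbb Q(\bar x_T\ge-1)=o(\Lambda\mathcal P).$$

For the error at the endpoint, note that

$$|\Psi(x_\tau,\bar x_\tau)-\Psi(-\infty,\bar x_\tau)|\le KA^2(e^{x_\tau}\wedge1)1_{\{\bar x_\tau>-1\}}.$$

The event $\{\tau=T,\ x_T\ge-A\}$ contributes at most $KA^3p\mathcal P=o(\Lambda\mathcal P)$ to the expectation. By Lemma 3.3, the events $\{\tau<T\}$ and $\{\tau=T,\ x_T<-A\}$ contribute $o(\mathcal P)$. This proves (20).

For (i), let $\chi(\bar x)=\int_{\bar x}^\infty f'(s)e^{-s}ds$. Let $\Xi(x)=e^x$ for $x\le0$ and $\Xi(x)=1+x$ for $x\ge0$. Take

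$$\Psi=f(\bar x)+\chi(\bar x)e^x-\chi(-1)\Xi(x).$$

The first two terms form an Azéma-Yor function. Their $d\bar x$ term is $f'(\bar x)(1-e^{x-\bar x})d\bar x=0$. Since $\Xi'$ is Lipschitz, there is no local time term. The other requirements on $\Psi$ follow from the bound on $f'$. We have $\Psi(-\infty,\bar x)=f(\bar x)$ and $\mathcal L\Psi=\chi(-1)1_{\{x>0\}}$. Lemmas 3.1 and 3.3 give $\mathbb E\int_{t_0}^\tau1_{\{x_t>0\}}dt\sim\mathcal P$, so (i) follows from (20).

For (ii), let $\Theta(z)=2e^{-z}-e^{-2z}$ and take

$$\Psi=\Theta\big(\max(\bar x,1)-x\big)-\Theta\big((1-x)^+\big).$$

This function vanishes for $\bar x\le1$. Since $\Theta'(0)=0$, Itô's formula has the required form. Here $\Psi(-\infty,\bar x)=0$ and $\mathcal L\Psi=-2e^{-2z}+2e^{2(x-1)}1_{\{x<1\}}$. By (20) and Lemma 3.1(ii),

$$\mathbb E\int_{t_0}^\tau e^{-2z_t}dt=\mathcal P\int_{-\infty}^1e^{2(x-1)}e^{-x}dx+o(\mathcal P)=\frac{\mathcal P}e+o(\mathcal P).\qquad∎$$

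**Theorem 3.6 (Ruin Probability).** *Assume (H1) and (H2), and let $p_0$ be given by (11) with $j=0$. As $\theta\downarrow0$,*

$$\mathbb P\Big(\min_{[0,T]}X^*<0\Big)\sim\frac{v\,4^{\,b_0(T-\delta)/v^2}}{2\omega\sqrt{\pi\delta}}\exp\Big(p_0-\frac{v^2\delta p_0^2}{2}\Big).$$

*Proof.* By Lemmas 3.3 and 3.4(i), up to negligible events, ruin contains $\{\bar x_\tau\ge\eta\}$ and is contained in $\{\bar x_\tau>-\eta\}$. Apply Lemma 3.5(i) to the functions that rise linearly from $0$ to $1$ on $[s,2s]$ and on $[-2s,-s]$, and then let $s\downarrow0$. The ruin probability is therefore equivalent to $\Lambda\mathcal P_0$, which is the stated expression. ∎

## 4. Application to the Cost of Solvency

In this section $j=\gamma$, and we keep the notation of Section 3.

**Theorem 4.1 (Cost of Solvency).** *Assume (H1), and let $\theta\downarrow0$.*

*(i) Under (H2), $\mathcal C/\mathcal G\to1/e$. With $\mathcal P_\gamma$ given by (11) and (12),*

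$$\mathcal C\sim\frac1e\cdot\frac{\kappa^2}{2(1-\gamma)}\,e^{-\nu T}\Big(\frac{\varphi(0)}{a(0)}\Big)^{\gamma}\,\mathcal P_\gamma .$$

*(ii) Under (H3), $\mathcal C/\mathcal G\to1$ and $\log\mathcal C\sim-(\log\theta)^2/(2v^2T)$.*

*In each case, the strategy constructed in Section 4.2 is solvent and has utility $V^{\rm sol}-o(\mathcal C)$.*

The proof occupies the next three subsections. Put

$$\ell_0=\tfrac12(1-\gamma)v^2w(T)\mathcal P=(1-\gamma)w(T)\Lambda\mathcal P/p^2 .$$

By (6) and (7), $\mathcal G=\frac12D(1-\gamma)v^2\int_0^Tw(t)\,\mathbb Q(X^*(t)<0)dt$. Lemmas 3.1 and 3.2 give $\int_{t_0}^T\mathbb Q(x_t>\pm\eta)dt\sim\mathcal P$ in the respective cases. Hence Lemma 3.4(i) yields

$$\mathcal G\sim D\ell_0.\tag{21}$$

### 4.1. Duality approach

We bound the loss of a solvent strategy from below. Since $\ell_0=O(\mathcal P)$, we may assume $\ell\le p\mathcal P$. The error terms below are uniform over such strategies.

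Assume (H2). Let $g_t=(\bar x_{t\wedge\tau}-1)^+$ and $G(t)=(1-\gamma)g_t/p$. The process $g$ is continuous and nondecreasing, vanishes up to $t_0$, and is at most $A$. Thus Lemma 2.2(ii) applies. Moreover, $g$ increases only when $x_t=1+g_t$. By Lemma 3.4(ii), outside a negligible event,

$$\int_0^Tw(N-1)dG\ge w(T)\Big(1-\frac4p\Big)\frac{1-\gamma}{p^2}\Big(g_T+\frac{g_T^2}2\Big).$$

On the exceptional event the left side is at least $-1$. Also,

$$\int h^*(G)dm\le w(t_0)h^*(G(T))=(1+o(1))\,w(T)\frac{1-\gamma}{p^2}\,\frac{g_T^2}2 .$$

Lemma 3.5(i) gives $\mathbb Eg_T\sim\Lambda\mathcal P/e$ and $\mathbb Eg_T^2\sim2\Lambda\mathcal P/e$. The quadratic terms cancel to leading order, and we obtain

$$\ell\ge(1+o(1))\,\ell_0/e\qquad\text{under (H2)}.\tag{22}$$

Assume (H3). Lemma 2.2(i) gives $\ell\ge w(T)\mathbb Eh(N(T))$, and $h$ is increasing on $[1,\infty)$. By Lemma 3.4(ii),

$$\ell\ge(1+o(1))\,w(T)\frac{1-\gamma}{2p^2}\,\mathbb E\big[x_T^2;\ \eta\le x_T\le A\big]-o(\mathcal P).$$

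By Lemma 3.2, the expectation is equivalent to $2\Lambda\mathcal P$. Hence

$$\ell\ge(1+o(1))\,\ell_0\qquad\text{under (H3)}.\tag{23}$$

### 4.2. Hedging approach

Let $H$ be progressively measurable with values in $[0,1]$, and let it vanish before $t_0$. Define $N(t)=1-v\int_0^{t\wedge\tau}H\,dB$. Use the strategy

$$C=\xi^*N/a,\qquad\sigma U=v\xi^*(N-H)\qquad\text{on }[0,\tau),\tag{24}$$

followed by the safe rule of Lemma 2.3. By (8), $\xi=\xi^*N$ up to $\tau$.

**Lemma 4.2.** *Assume (H1), and (H2) or (H3). Suppose that*

$$(x_t+\eta)^+-p^{-1}\le p\,(N(t)-1)\le p^8\qquad\text{on }[t_0,\tau].\tag{25}$$

*Then, for small $\theta$, this strategy is solvent, and its loss satisfies*

$$\ell\le(1+o(1))\frac{\ell_0}{\mathcal P}\,\mathbb E\int_{t_0}^\tau H^2dt+o(\mathcal P).$$

*Proof.* Suppose that $y$ has a first zero at a time $t<\tau$. Up to that time $0\le y\le N$, so (10) gives

$$N(t)\le\frac\theta{S(t)}\int_{t-\delta}^tS(u)N(u)du .$$

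For $t\le t_0$ this reads $1\le R(t)$, contrary to (C3). For $t>t_0$, we have $N=1$ on the old part of the window and $N\le2p^7$ on the recent part. Thus $N(t)\le e^{x_t/p}+2\delta p^{-3}$.

If $x_t\le-1$, this contradicts $N(t)\ge1-p^{-2}$. If $-1\le x_t\le A$, then $e^{x_t/p}\le1+x_t/p+A^2/p^2$, and it contradicts $N(t)\ge1+(x_t+\eta)/p-p^{-2}$. So $X\ge0$ up to $\tau$, and Lemma 2.3 gives solvency.

To estimate the loss, first continue after $\tau$ with the feedback rule (5). Then $c=N$ is a bounded martingale with $N\ge1-p^{-2}$. Since $h''$ is decreasing, Lemma 2.2(i) shows that the loss of this auxiliary strategy is

$$\mathbb E\int h(N)dm\le(1+o(1))\frac{1-\gamma}2\,w(t_0)\,v^2\,\mathbb E\int_{t_0}^\tau H^2dt .$$

By Lemma 2.3 and (7), using the safe rule after $\tau$ changes the loss by at most

$$K\,\mathbb E[N(\tau)^\gamma;\ \tau<T]\le Kp^7\,\mathbb Q(\tau<T)=o(\mathcal P).\qquad∎$$

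*The hedge under (H2).* Put $\alpha=1-\eta$, and on $[t_0,\tau]$ define

$$H_t=e^{-\alpha z_t},\qquad M_t=g_t+\alpha^{-1}e^{-\alpha z_t}.$$

Here $z_t=1+g_t-x_t\ge0$. We have $M_t\ge0$ and

$$M_t-x_t=z_t-1+\alpha^{-1}e^{-\alpha z_t}\ge\alpha^{-1}-1\ge\eta .$$

Since $g$ increases only when $z=0$, Itô's formula gives $dM=H(dx+\alpha\Lambda\,dt)$. By (16),

$$p(N(t)-1)=M_t-M_{t_0}+\int_{t_0}^tH_u(\eta\Lambda-\zeta_u)du .$$

The integrand is nonnegative when $x_u\ge-A$, and it is at least $-Kp^6e^{-A/2}$ otherwise. It is always at most $Kp^6$. Also $M_{t_0}\le2e^{-A/2}$ and $M_t\le A+2$. Thus (25) holds.

If $x_t\ge-A$, then $z_t\le2A$, so $H_t^2\le e^{4\eta A}e^{-2z_t}$. If $x_t<-A$, then $H_t^2\le e^{3x_t/2}$, and by Lemma 3.1(ii) these times contribute at most $Ke^{-A/2}\mathcal P$ to $\mathbb E\int H^2dt$. Lemmas 3.5(ii) and 4.2 now give

$$\ell\le(1+o(1))\,\ell_0/e.\tag{26}$$

*The hedge under (H3).* Since $|F'/F|\le K$, the drift of $x$ on $[t_0,T]$ is bounded in absolute value by $K_1p$ for some constant $K_1$. So $\tilde x_t=x_t+\eta+K_1p(T-t)$ has drift in $[-2K_1p,0]$. Let $Z$ be standard normal with distribution function $\Phi$, and define

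$$\mathcal B(t,x)=\mathbb E\big(x+vp\sqrt{T-t}\,Z\big)^+,\qquad M_t=\mathcal B(t,\tilde x_t),\qquad H_t=\mathcal B_x(t,\tilde x_t)=\Phi\Big(\frac{\tilde x_t}{vp\sqrt{T-t}}\Big).$$

This is the hedge of a call option in Bachelier's model. Since $\partial_t\mathcal B+\Lambda\mathcal B_{xx}=0$, Itô's formula gives

$$M_t-M_{t_0}\le p(N(t)-1)\le M_t+Kp\qquad\text{on }[t_0,\tau].$$

On this interval $(x_t+\eta)^+\le M_t\le Kp$. By (18), $\tilde x_{t_0}\le-p$, so $M_{t_0}\le Kpe^{-k\sqrt p}$. Thus (25) holds.

Now substitute $s=\Lambda(T-t)$ and apply Lemma 3.2 to obtain

$$\limsup_{\theta\downarrow0}\frac1{\mathcal P}\,\mathbb E\int_{t_0}^\tau H^2dt\le\int_0^\infty\!\!\int_{\mathbb R}e^{-s-x}\,\Phi\Big(\frac x{\sqrt{2s}}\Big)^2dx\,ds .$$

To justify dominated convergence, note that the density of $\tilde x_t$ on $\Omega_\epsilon$ is at most $K\Lambda\mathcal Pe^{-0.8s-x+0.1|x|}$. Also $\Phi(x/\sqrt{2s})^2\le e^{-x^2/(2s)}$ for $x<0$. These bounds give an integrable majorant, because $1.1^2/2<0.8$.

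The function $\Phi^2$ is the distribution function of $(Z+|Z'|)/\sqrt2$, where $Z'$ is an independent copy of $Z$. The double integral therefore equals

$$\int_0^\infty e^{-s}\,\mathbb Ee^{-\sqrt s\,(Z+|Z'|)}ds=\int_0^\infty2\Phi(-\sqrt s)\,ds=\mathbb EZ^2=1 .$$

By Lemma 4.2,

$$\ell\le(1+o(1))\,\ell_0.\tag{27}$$

### 4.3. Comparison of the bounds and discussion

The bounds (22) and (26) agree, and so do (23) and (27). Hence $\mathcal C\sim D\ell_0/e$ under (H2) and $\mathcal C\sim D\ell_0$ under (H3), and the strategies (24) attain these equivalents. The limits of $\mathcal C/\mathcal G$ follow from (21). The remaining formulas follow from $Dw(T)=e^{-\nu T}(\xi(0)/a(0))^\gamma$, from $\xi(0)\to\varphi(0)$, and from Lemma 3.2. This proves Theorem 4.1. ∎

The two constants reflect different behavior of the floor. When $T<\delta$, a fixed piece of the initial path remains in the window, so the floor moves slowly. To leading order the investor then needs only a guarantee at the terminal time.

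When $T>\delta$, ruin is caused by a fall in prices that lasts almost the whole window. By the time of ruin, the high wealth from before the fall is leaving the window. The floor therefore recedes quickly, which is the drift $-\Lambda$ in (16). Because of this drift, the multiplier $G$ need not act until $x$ reaches $1$, although insolvency begins at $0$. The maximum of $x$ has an exponential tail of rate one, and this shift of one unit produces the factor $1/e$.

In both cases $\mathcal C=o(\theta^n)$ for every $n$. An expansion in powers of $\theta$ therefore cannot distinguish **Problem (SP)** from **Problem (FP)**.

## 5. Conclusion

Under (H1), the explicit solution of the portfolio problem with bounded memory is insolvent with positive probability, and with probability close to one over long horizons. For a fixed horizon and weak memory, the cost of excluding insolvency is asymptotically $\mathcal G/e$ under (H2) and $\mathcal G$ under (H3). Explicit hedges attain these costs.

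The asymptotic theorems do not cover $T=\delta$, or $T>\delta$ with $\nu|_{\theta=0}\ge1$. We have also not identified an exactly optimal solvent strategy for fixed $\theta$. It would be interesting to know whether the factor $1/e$ persists for generators that are nonlinear in the utility, such as those of Epstein-Zin type.
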